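# The Classification of Gaussian Transform Models with a Concave Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the flexible Gaussian transform models for a vector of outcomes whose likelihood is concave. We assume no invariance, no strict concavity of the Jacobian term and no nesting of a linear model. Near each point of a dense open set, and in suitable outcome coordinates, every such model is a recursive sequence of stages of three kinds. Gradient stages include Rosenblatt and optimal transport maps, Hicksian stages have the form of compensated demand systems, and planar stages are an exception in dimension two. Every such sequence occurs. Hicksian stages cannot be reduced to the others by a change of outcome coordinates. They yield new concave maximum likelihood problems that approximate every distribution with finite variance and entropy.

**Keywords:** Multivariate density estimation, transformation models, maximum likelihood, convexity, optimal transport, integrability, simultaneous equations.

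## 1. Introduction

Many econometric problems call for a flexible model of the joint distribution of several outcomes. Nonseparable simultaneous equations describe it by a map from outcomes to disturbances (Matzkin, 2008). Vector quantile regression uses such a map to define ranks (Carlier, Chernozhukov and Galichon, 2016), and multivariate transformation models estimate it by maximum likelihood (ML; Klein et al., 2022). For one outcome, Spady and Stouli (2020) show that a Gaussian transform (GT) that is linear in its coefficients combines flexibility with a concave likelihood. They give a recursive extension to several outcomes and leave endogenous regressors for later work.

Three difficulties appear with a vector of outcomes. First, monotonicity has no canonical meaning, so the class of maps must be chosen. Second, the likelihood involves the log determinant of a Jacobian matrix, which is not concave in general. Third, restrictions on the Jacobian that restore concavity are differential equations, and they may leave too few maps for the model to be flexible.

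Two solutions are in use. One takes the triangular maps of Rosenblatt (1952), as in Parno and Marzouk (2018) and Spady and Stouli (2020). The other takes gradients of convex functions (Brenier, 1991; McCann, 1997; Huang et al., 2021). The two can be combined in blocks (Baptista et al., 2024). These are sufficient conditions. They do not say whether other solutions exist, in particular when the restrictions may vary with the outcomes.

In this paper we start from an arbitrary convex cone of maps and derive its form from concavity and flexibility alone. There are three main results.

First, we characterize concavity pointwise. At every outcome value, the Jacobians must be block triangular with symmetric positive definite diagonal blocks, in bases that may depend on that value. The closest algebraic result is due to de Seguins Pazzis (2025), who classifies the largest spaces of matrices with real eigenvalues. Concavity alone does not imply real eigenvalues. We obtain the structure from the statistical requirement of flexibility, and use his theorem only to pass from a dense set of outcomes to all outcomes.

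Second, we integrate these restrictions. This gives a complete list of local normal forms at generic points, and we show that each one is realized by a flexible model. Compared to the known constructions, the list contains two further kinds of stage.

Third, we show that the standard forms of gradient and Hicksian stages, in any order, give universal approximators in the Kullback–Leibler information criterion (KLIC). The Hicksian map appears in the theory of parabolic equations (Tso, 1985), and a spherical version is the inverse of the Gauss transport of Bogachev and Kolesnikov (2009). To our knowledge it has not been used to formulate a concave likelihood. Our proof borrows the idea of degenerating optimal transport maps from the latter authors and from Carlier, Galichon and Santambrogio (2010).

Section 2 sets out the framework and characterizes concavity. Section 3 gives the classification and Section 4 the approximation result. Section 5 discusses extensions and Section 6 concludes. Proofs are in the Appendix.

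## 2. Multivariate Gaussian Transforms Modeling

Let $Y$ be a vector of $M$ continuous outcomes with values in an open set $\mathcal Y\subset\mathbb R^M$, and let $X$ be explanatory variables. A GT is a representation $e=g(Y,X)$ with $e\mid X\sim N(0,I_M)$. Our results concern a fixed value of $X$, which we drop from the notation. Write $\phi$ for the $N(0,I_M)$ density and $\partial g$ for the Jacobian of $g$. The density implied by $g$ is $f_g=\phi(g)|\det\partial g|$, so that

$$\log f_g(y)=-\tfrac M2\log(2\pi)-\tfrac12|g(y)|^2+\log|\det\partial g(y)|.\tag{2.1}$$

### 2.1. Representations in linear form

A model in linear form takes $g=\sum_i b_iT_i$, for known vector functions $T_i$ and coefficients in a convex cone. Our first assumption covers these models and their increasing unions.

**Assumption 1.** $\mathcal G$ is a nonempty set of smooth injective maps $\mathcal Y\to\mathbb R^M$ with nonsingular Jacobians, closed under addition and under multiplication by positive constants.

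We say that the *likelihood is concave* if $g\mapsto\log f_g(y)$ is concave on $\mathcal G$ for each $y$. Equivalently, the log likelihood of every sample is concave.

Injectivity gives $\int f_g\le1$, so the KLIC $\mathrm{KL}(f,f_g)=\int f\log(f/f_g)$ is nonnegative for every density $f$. Let $\upsilon_E$ denote the uniform density on a set $E$. We call a model *flexible* if it satisfies the next condition.

**Assumption 2.** For each $y\in\mathcal Y$ there is $\kappa(y)<\infty$ such that, for every ellipsoid $E$ centered at the origin,
$$\liminf_{t\downarrow0}\ \inf_{g\in\mathcal G}\mathrm{KL}(\upsilon_{y+tE},f_g)<\kappa(y).$$

This asks only for a bounded error on small ellipsoids. It holds for every universal approximator in the KLIC, since the infimum is then zero.

### 2.2. Characterization

Let $m=(m_1,\dots,m_J)$ be positive integers with sum $M$. Write $\mathcal L_m$ for the space of block lower triangular matrices with symmetric diagonal blocks of these sizes. It has dimension $N_M\equiv M(M+1)/2$. Write $\mathcal K_m$ for the subset with positive definite diagonal blocks.

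A *block cone* is a set $P\mathcal K_mR$ with $P$ and $R$ nonsingular. It is convex, and it is a connected component of the set of nonsingular matrices in its span.

**Theorem 1.** *Under Assumptions 1–2, the likelihood is concave if and only if, for every $y\in\mathcal Y$, the set $\{\partial g(y):g\in\mathcal G\}$ is contained in a block cone.*

### 2.3. Discussion

Flexibility is essential. For $M\ge3$, perturb the space of symmetric matrices slightly and consider the linear maps whose matrices lie in a narrow open cone of the perturbed space, near the identity. The likelihood remains concave. A generic perturbation is not the span of a block cone, because nearby spans of block cones depend on only $M^2-1$ parameters.

The cone in Theorem 1 may vary with $y$. It cannot vary arbitrarily, since the matrices in it must be Jacobians. We now determine the possible variations.

## 3. Classification of Concave Models

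### 3.1. Stages

Let $z=(z^1,\dots,z^S)$ range over an open box in $\mathbb R^M$, with $z^k\in\mathbb R^{d_k}$ and $z^{\le k}=(z^1,\dots,z^k)$. A *staged frame* is a smooth nonsingular matrix function $U(z)$ whose $k$th group of rows $U^k$, of size $d_k\times M$, depends on $z^{\le k}$ only and has one of the following forms.

- **Gradient stage.** $(U^k)'=\partial_{z^k}\psi$, for some $\psi(z^{\le k})\in\mathbb R^M$.
- **Hicksian stage.** $z^k=(r,\theta)$ with $r$ scalar and $d_k\ge2$, and $(U^k)'=(u,\partial_\theta u)$, for some $u(z^{\le k})\in\mathbb R^M$.
- **Planar stage.** $z^k=(s,t)\in\mathbb R^2$ and $(U^k)'=(p,q)$, where $\partial_tp-\partial_sq$ lies in the row space of $U^1,\dots,U^k$.

A gradient or planar stage contributes one block, of size $d_k$. A Hicksian stage contributes two blocks, of sizes $1$ and $d_k-1$. With $m$ the resulting list of sizes, a map $g$ is *admissible* if

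$$U(z)\,\partial g(z)\in\mathcal K_m\quad\text{for all }z.\tag{3.1}$$

These restrictions can be solved explicitly. Let $u_a'$ be the rows of $U$ and set $v=Ug$. Then

$$(U\partial g)_{ab}=\partial_bv_a-(\partial_bu_a)'g.\tag{3.2}$$

Hence $U\partial g\in\mathcal L_m$ if and only if each $v^k$ depends on $z^{\le k}$ only and satisfies, in the three cases respectively,

$$v^k=\nabla_{z^k}\varphi,\qquad v^k=(H,\nabla_\theta H),\qquad \partial_tv^k_1-\partial_sv^k_2=\textstyle\sum_ac_av_a.\tag{3.3}$$

Here $\varphi$ and $H$ are arbitrary smooth scalar functions of $z^{\le k}$. The coefficients $c_a(z^{\le k})$ are defined by $\partial_tp-\partial_sq=\sum_ac_au_a$, with the sum over the first $k$ stages.

### 3.2. Normal forms

The following is our main result.

**Theorem 2.** *(i) Suppose that Assumptions 1–2 hold and that the likelihood is concave. Each point of a dense open subset of $\mathcal Y$ has a neighborhood with smooth coordinates $z$ and a staged frame $U$ for which every $g\in\mathcal G$ is admissible. The matrices $U(z)\partial g(z)$, $g\in\mathcal G$, span $\mathcal L_m$ at each $z$.*

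*(ii) Conversely, take any staged frame and any point of its box. A smaller box around that point carries a model that satisfies Assumptions 1–2, has a concave likelihood, and has $\{U(z)\partial g(z):g\in\mathcal G\}=\mathcal K_m$ at each $z$.*

The coordinates and the frame in (i) are common to all $g$, so they are known features of the specification. Rosenblatt's model has $M$ scalar gradient stages. Brenier's has a single gradient stage.

**Remark 1.** Hicksian stages cannot be removed by changing coordinates. Let $L$ be the span of the Jacobians at a point, and let $V_j$ be the space of directions along which the first $j$ blocks of coordinates are constant. The $V_j$ are the only subspaces $V$ with $\dim\operatorname{span}(LV)\le\dim V$, so they are determined by the model. So is $(LV_j)^\perp$, which is the row space of the first $j$ blocks of $U$. This row space varies along $V_j$ exactly when block $j$ opens a Hicksian stage.

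**Remark 2.** Planar stages include gradient stages of size two, and are more general. For $M=2$ the model determines the form $w=p\,ds+q\,dt$ up to a scalar factor, and $dw=\tau\wedge w$ for a unique scalar form $\tau$. A multiple of $w$ is locally exact if and only if $d\tau=0$. The restriction $\partial_tg_1=e^{st}\partial_sg_2$ has $\tau=t\,ds$, and so is not of gradient type.

In a staged frame the row space $F^k$ of $U^1,\dots,U^k$ may turn as $z^k$ varies. This freedom disappears when a single frame describes a transform whose range is all of $\mathbb R^M$.

**Corollary 1.** *If some admissible map is a bijection from the box onto $\mathbb R^M$, then $F^k$ does not depend on $z^k$, for any $k$.*

In that case, stage $k$ determines the component of $e$ in a subspace of dimension $d_k$ that is fixed by the earlier coordinates. In a basis of this subspace, a local change of $z^k$ gives $\psi=z^k$ in a gradient stage and $u\propto(1,\theta')'$ in a Hicksian stage. These are the forms that we study next.

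## 4. Universal Approximation

### 4.1. Standard models

Take $\mathcal Y=\mathbb R^M$ and partition $y$ and $g$ into $S$ groups. A *standard model* assigns one of two forms to each group:

$$g^k=\nabla_{y^k}\varphi_k(y^{\le k}),\qquad \nabla^2_{y^k}\varphi_k\succ0,\tag{4.1}$$

or, with $y^k=(r,\theta)$ and $H_k=H_k(y^{\le k})$,

$$g^k=\big(H_k-\theta'\nabla_\theta H_k,\ \nabla_\theta H_k\big),\qquad\partial_rH_k>0,\quad\nabla_\theta^2H_k\succ0.\tag{4.2}$$

The potentials range over all smooth functions that satisfy these inequalities. The frame $U$ is block diagonal across groups, equal to the identity in (4.1) and to $\left(\begin{smallmatrix}1&\theta'\\0&I\end{smallmatrix}\right)$ in (4.2).

Formally, $-H_k$ is an expenditure function at prices $(1,\theta)$ and utility $-r$, and $-g^k$ is the compensated demand given by Shephard's lemma. This explains the name.

**Theorem 3.** *Every standard model satisfies Assumption 1 and has a concave likelihood. Moreover, $\inf_g\mathrm{KL}(f,f_g)=0$ for every density $f$ with $\mathrm{KL}(f,\phi)<\infty$.*

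For $M=2,3,4$ there are $3$, $7$ and $17$ standard models, of which $2$, $4$ and $8$ use gradient stages only. By Remark 1, no two are related by a change of outcome coordinates and a linear change of $e$.

### 4.2. Comparison with alternative methods

For two outcomes the Hicksian model has log density

$$-\log(2\pi)-\tfrac12\{(H-y_2\partial_2H)^2+(\partial_2H)^2\}+\log\partial_1H+\log\partial_2^2H.$$

Specifying $H$ as a linear combination of known functions gives a concave program. Like the optimal transport model, it has a single unknown function and lets both disturbances depend on both outcomes. Like the recursive model, it needs only linear inequality constraints.

The model contains no affine map, because $(1,y_2)\partial_2g=0$ would then force $\partial_2g=0$. It therefore cannot be found by adding nonlinear terms to the linear Gaussian model.

## 5. Extensions

### 5.1. Other reference distributions

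Theorems 1–2 hold with $\phi$ replaced by any positive log-concave density, such as a product of logistic densities. Their proofs use only that $\phi$ is log-concave, positive, continuous and bounded, and that it has a finite exponential moment. Changing the reference in this way adds no new normal forms.

### 5.2. Endogenous regressors

Endogenous regressors can be treated as components of $Y$, with instruments included in $X$. Theorem 2 then lists the flexible systems in linear form whose full-information likelihood is concave. At each value of the instruments, the Jacobian must obey $M(M-1)/2$ known linear restrictions. Feedback between equations is compatible with concavity only inside a stage, in one of the three forms (3.3).

## 6. Conclusion

Concavity and flexibility determine the local form of a multivariate GT model at generic points. The recursive and optimal transport constructions are two entries in a list generated by three kinds of stage, and the list contains further universal approximators.

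We have not described how different normal forms join across the exceptional nowhere dense set, where only Theorem 1 applies. For nonstandard frames we have proved flexibility but not universality. These questions, and rates of convergence for Hicksian sieve estimators, are left open.

## Appendix A. Auxiliary Results

Call a set of $M\times M$ matrices *full* if there is $c<\infty$ such that, for every nonsingular $T$, the set contains some $BT$ with $\|B\|,\|B^{-1}\|\le c$. Fullness is preserved by multiplication on either side by a fixed nonsingular matrix.

Block cones are full. Indeed, by block Cholesky factorization every positive definite matrix equals $A'A$ for some $A\in\mathcal K_m$. Also, by letting $T$ approach a singular matrix, we see that a closed full set contains a matrix with any prescribed row space.

**Lemma 1.** *If $\log|\det|$ is concave on a convex cone of nonsingular matrices with span $L$, then $\dim L\le N_M$.*

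*Proof.* At a relative interior point $A$, the second derivative in the direction $B\in L$ is $-\operatorname{tr}\{(BA^{-1})^2\}$. This is positive if $BA^{-1}$ is skew-symmetric and nonzero. Hence $LA^{-1}$ meets the skew-symmetric matrices only at zero. ∎

For a subspace $V\subset\mathbb R^M$, let $L(V)$ be the set of elements of $L$ whose rows lie in $V$. Let $\delta_k$ be the least dimension of $L(V)$ over subspaces $V$ of dimension $k$.

**Lemma 2.** *A full linear space $L$ has $\dim L\ge N_M$. If equality holds, then $\delta_k=N_k$ for all $k$.*

*Proof.* Since $\delta_0=0$ and $\delta_M=\dim L$, it suffices to prove $\delta_k\ge\delta_{k-1}+k$.

Take $V$ attaining $\delta_k$. Consider the hyperplanes $W$ of $V$ at which $\dim L(W)$ takes its least value $d\ge\delta_{k-1}$. They form an open subset of a projective space of dimension $k-1$, and the spaces $L(W)$ form a vector bundle over it. By fullness, the pairs $(W,A)$ with $A\in L(W)$ of rank $k-1$ form a nonempty open subset of this bundle.

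On this subset the map $(W,A)\mapsto A$ is continuous and injective. Its image is nowhere dense in $L(V)$, because $L(V)$ contains a matrix of rank $k$. Invariance of domain gives $k-1+d<\delta_k$. ∎

**Lemma 3.** *Let $M\ge2$ and let $L$ be full, of dimension $N_M$. There is a vector function $a(\xi)$, either a nonzero constant or $C\xi$ with $\operatorname{rank}C\ge2$, such that $a(\xi)\xi'\in L$ for all $\xi$. This matrix spans $L(\mathbb R\xi)$ for all $\xi$ in a nonempty Zariski open set $\Xi$.*

*Proof.* The condition $a\xi'\in L$ is a linear system in $a$ with coefficients linear in $\xi$. Since $\delta_1=1$, its generic rank is $M-1$. Cramer's rule gives a nonzero homogeneous polynomial solution $a(\xi)$, which generically spans the solutions. We divide it by the common factor of its components. It remains to show that its degree is at most one.

The common complex zeros of the components have codimension at least two, so a generic projective line misses them. We can therefore choose a plane $V$, with coordinates $(s,t)$, on which the components have no common factor and for which $\dim L(V)=\delta_2=3$.

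Let $W$ be the space of binary forms spanned by the components on $V$. The matrices $a(\xi)\xi'$, $\xi\in V$, span a space of dimension $\dim(sW+tW)$, so this number is at most $3$. It exceeds $\dim W$, as is seen by multiplying by $t$ an element of $W$ of highest degree in $t$. Thus $\dim W\le2$.

If $\dim W=1$, the absence of a common factor forces degree zero. If $\dim W=2$, then $sW\cap tW\ne0$, so $W$ is spanned by $sh$ and $th$ for some form $h$. This form must be constant, and the degree is one. In that case $\operatorname{rank}C\ge2$, again because there is no common factor. ∎

**Lemma 4.** *Let $K$ be a convex cone of nonsingular matrices whose closure $\bar K$ is full and whose span $L$ has $\dim L\le N_M$. Then $\dim L=N_M$ and $K$ is contained in a block cone.*

*Proof.* The first claim is Lemma 2. A block cone contains every nonsingular matrix in its closure, so we may replace $K$ by its relative interior. Then $K+\bar K\subset K$. We use induction on $M$, the case $M=1$ being clear.

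Take $a$ and $\Xi$ from Lemma 3. For $\xi\in\Xi$, fullness gives a sign $\epsilon(\xi)$ with $\epsilon(\xi)a(\xi)\xi'\in\bar K$. Adding positive multiples of this matrix to $A\in K$ cannot change the sign of the determinant. Hence

$$\epsilon(\xi)\,\xi'A^{-1}a(\xi)\ge0,\qquad A\in K,\ \xi\in\Xi.\tag{A.1}$$

*Step 1. Constant $a$.* By (A.1), any two of the nonzero linear forms $\xi\mapsto\xi'A^{-1}a$ have a nonnegative product. They are therefore positive multiples of each other. After multiplying $K$ on both sides by fixed matrices, we may assume that $a$ is the last basis vector and that each $A^{-1}a$ is a positive multiple of it. Put $n=1$.

*Step 2. $a(\xi)=C\xi$, with $n=\operatorname{rank}C\ge2$.* Fix $A_0\in K$, and set $G=A_0^{-1}C$ and
$$\Delta(\xi,\eta)=(\xi'G\xi)(\eta'G\eta)-(\xi'G\eta)(\eta'G\xi).$$
This polynomial is not zero. The irreducible factor $\xi'G\eta$ of its second term involves both sets of variables, so the two terms cannot be equal.

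For $\xi,\eta\in\Xi$ and $s,t\ge0$, the determinant of $I+s\epsilon(\xi)G\xi\xi'+t\epsilon(\eta)G\eta\eta'$ is positive. It is affine in each of $s$ and $t$, so its coefficient of $st$ is nonnegative:
$$\epsilon(\xi)\epsilon(\eta)\Delta(\xi,\eta)\ge0.$$
Now $\Delta(\xi,\xi+\eta)=\Delta(\eta,\xi+\eta)=\Delta(\xi,\eta)$. Therefore $\epsilon(\xi)=\epsilon(\eta)$ whenever $\xi,\eta,\xi+\eta\in\Xi$ and $\Delta(\xi,\eta)\ne0$. So $\epsilon$ is constant on a dense set. Replacing $C$ by $-C$ if needed, (A.1) shows that each quadratic form $\xi'A^{-1}C\xi$ is positive semidefinite.

This form vanishes at any $\xi\in\ker C$, so polarization gives $\xi'A^{-1}C=0$ for such $\xi$. Thus each $A\in K$ maps $(\ker C)^\perp$ onto the range of $C$. Replacing $K$ by $PKR$ replaces $C$ by $PC(R')^{-1}$, so we may assume $C=\operatorname{diag}(0,I_n)$.

*Step 3. Induction.* In both cases every $A\in L$ now has the form
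$$A=\begin{pmatrix}A_1&0\\A_{21}&A_2\end{pmatrix},$$
with $A_2$ of size $n$, and the quadratic form of $A_2^{-1}$ is nonnegative for $A\in K$. The matrices $a(\xi)\xi'$ span the space $L^0\subset L$ of all such matrices with $A_1=0$ and $A_2$ symmetric. Its dimension is $N_M-N_{M-n}$. If $n=M$, we are done.

Otherwise apply fullness to $T=\operatorname{diag}(T_1,\varepsilon I_n)$. The resulting $B$ is block triangular, so its leading block $B_1$ obeys the same bounds as $B$. Let $\varepsilon\to0$ along a subsequence. This gives an element of $\bar K$ with $A_1=B_1T_1$ and $A_2=0$.

Hence $L^1=\{A_1:\operatorname{diag}(A_1,0)\in L\}$ is full, and so is the closure of $K^1=\{A_1:A\in K\}$. By Lemma 2, $\dim L^1\ge N_{M-n}$. It follows that $L=L^0\oplus\operatorname{diag}(L^1,0)$ and $\dim L^1=N_{M-n}$. So $A_2$ is symmetric on $L$ and positive definite on $K$. The induction hypothesis applied to $K^1\subset L^1$ completes the proof. ∎

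## Appendix B. Proof of Theorem 1

On a block cone, $\log|\det|$ is a constant plus a sum of log determinants of positive definite matrices. By (2.1) this proves sufficiency.

For necessity, let $K_y=\{\partial g(y):g\in\mathcal G\}$, let $L_y$ be its span, and put $D(A)=|\det A|^{1/M}$.

*Step 1. Reduction to cones without lines.* As $\varepsilon\downarrow0$, the concave functions $g\mapsto\log f_{\varepsilon g}(y)-M\log\varepsilon$ converge to $\log\phi(0)+\log|\det\partial g(y)|$. So $\log|\det|$ is concave on $K_y$, and $\dim L_y\le N_M$ by Lemma 1. The function $D$ is positive, quasiconcave and homogeneous of degree one on $K_y$, hence concave there.

Define
$$Z_y=\{B\in L_y:\operatorname{tr}(A^{-1}B)=0\text{ for all }A\in K_y\}.$$
Since $K_y$ has interior in $L_y$, the determinant on $L_y$ is invariant under translation by $Z_y$. Let $\Pi_y$ be the orthogonal projection onto $L_y\cap Z_y^\perp$, and let $\mathcal C_y$ be the closure of $\Pi_yK_y$. Then $D\circ\Pi_y=D$ on $L_y$, and $D$ is concave on $\mathcal C_y$.

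The cone $\mathcal C_y$ contains no line. Suppose $\pm B\in\mathcal C_y$. For each $A\in K_y$, the function $s\mapsto D(A+sB)$ is concave and nonnegative on $\mathbb R$, hence constant. So $B\in Z_y$, which forces $B=0$.

*Step 2. Choice of a point.* The dimension of $L_y$ is lower semicontinuous in $y$, and so is the rank of the linear system that defines $Z_y$. Both are therefore locally constant on a dense open set. On that set $\Pi_y$ and the projection onto $L_y$ are smooth in $y$.

For each matrix $B$, the function $y\mapsto\operatorname{dist}(B,\mathcal C_y)=\inf_g|B-\Pi_y\partial g(y)|$ is upper semicontinuous there, hence continuous on a residual set. By Baire's theorem, there is a dense set of points $y_0$ at which it is continuous for all rational $B$. The distance is Lipschitz and homogeneous in $B$. So at such a point, as $y\to y_0$,

$$\operatorname{dist}(B,\mathcal C_{y_0})\le o(1)|B|\quad\text{uniformly over }B\in\mathcal C_y.\tag{B.1}$$

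Fix such a point $y_0$.

*Step 3. Rescaling.* Let $\mathbb B$ be the unit ball, let $\upsilon=\upsilon_{\mathbb B}$, and let $w$ be a smooth density supported in the interior of $\mathbb B$. Below, $c$ denotes constants that depend only on $M$, $w$ and $\kappa(y_0)$.

Fix a nonsingular $T$ and put $y_t(x)=y_0+tT^{-1}x$. By Assumption 2, along a sequence $t\to0$ there are $g_t\in\mathcal G$ such that $h_t=g_t\circ y_t$ satisfies $\mathrm{KL}(\upsilon,f_{h_t})\le\kappa(y_0)$. We claim that

$$\int|h_t|\upsilon\le c,\qquad\int w\log|\det\partial h_t|\ge-c.\tag{B.2}$$

The first bound follows from Jensen's inequality and injectivity, which give
$$\int\upsilon\{|h_t|+\log(f_{h_t}/\upsilon)\}\le\log\int_{\mathbb B}\exp(|h_t|)f_{h_t}\le\log\int\exp(|e|)\phi(e)\,de.$$
For the second, the negative part of $\log(\upsilon/f_{h_t})$ has $\upsilon$-integral at most $\int f_{h_t}\le1$. Its positive part thus has $\upsilon$-integral at most $\kappa(y_0)+1$. Now use $w\le c\upsilon$ and $f_{h_t}\le|\det\partial h_t|$.

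Integration by parts and (B.2) give $\|\int\partial h_t\,w\|\le c$. Pass to a subsequence along which these integrals converge to a matrix $B$. Let $A_t(x)=\partial h_t(x)T$, which belongs to $K_{y_t(x)}$. If $F(y)$ is a linear operator on matrices that is smooth in $y$, then

$$\int F(y_t)[A_t]\,w\to F(y_0)[BT].\tag{B.3}$$

Indeed, integrating by parts bounds the contribution of $F(y_t)-F(y_0)$ by $O(t)\int|h_t|\upsilon$. Taking for $F(y)$ the projection onto $L_y^\perp$ shows that $BT\in L_{y_0}$.

*Step 4. The limit is nondegenerate.* Put $Q_t=\Pi_{y_t}A_t\in\mathcal C_{y_t}$, and let $\tilde Q_t$ be the nearest point of $\mathcal C_{y_0}$. By (B.1), $|\tilde Q_t-Q_t|\le o(1)|Q_t|$ uniformly on $\mathbb B$.

Since $\mathcal C_{y_0}$ contains no line, some linear functional $\ell$ satisfies $\ell(Q)\ge|Q|$ on it. Hence $\ell(Q_t)\ge|Q_t|/2$ for small $t$, and (B.3) shows that $\int|Q_t|w$ stays bounded. It follows that $\int\tilde Q_tw\to\Pi_{y_0}(BT)$, so this limit belongs to $\mathcal C_{y_0}$.

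Continuity and homogeneity of $D$ give $|D(\tilde Q_t)-D(Q_t)|\le o(1)|Q_t|$. Jensen's inequality on $\mathcal C_{y_0}$, followed by (B.2), now yields
$$D(BT)\ge\limsup\int D(\tilde Q_t)w=\limsup\int D(A_t)w\ge e^{-c/M}D(T).$$
Thus $\|B\|\le c$ and $|\det B|\ge e^{-c}$, with $c$ independent of $T$. We have shown that the closure of $K_{y_0}+Z_{y_0}$ is full. This is a convex cone of nonsingular matrices in $L_{y_0}$. By Lemma 4, $\dim L_{y_0}=N_M$ and $K_{y_0}$ lies in a block cone.

*Step 5. Extension to every point.* We use the following result of de Seguins Pazzis (2025, Theorems 1.2–1.3): a space of real $M\times M$ matrices of dimension $N_M$, all of whose elements have only real eigenvalues, equals $R^{-1}\mathcal L_mR$ for some $m$ and some nonsingular $R$.

Fix $g_0\in\mathcal G$ and $y\in\mathcal Y$, and take points $y_n\to y$ to which Step 4 applies. The spaces $\partial g_0(y_n)^{-1}L_{y_n}$ have dimension $N_M$, and their elements have real eigenvalues. A subsequence converges to a space with the same two properties, which therefore equals some $R^{-1}\mathcal L_mR$. This space contains $\partial g_0(y)^{-1}K_y$, a connected set of nonsingular matrices that includes $I$. So $K_y\subset\partial g_0(y)R^{-1}\mathcal K_mR$. ∎

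## Appendix C. Proofs of Theorem 2 and Corollary 1

### C.1. Proof of Theorem 2(i)

The points that have a neighborhood of the required kind form an open set. We show that this set meets every nonempty open set, which we shrink finitely many times in the course of the argument.

*Step 1. Smooth bases.* By Appendix B, we may assume that $\dim L_y=N_M$ and that $y\mapsto L_y$ is smooth. Its values lie in the finitely many orbits $\{P\mathcal L_mR:P,R\text{ nonsingular}\}$. These are orbits of a semialgebraic group action, so they are embedded submanifolds of the Grassmannian. Their preimages are locally closed, and hence one preimage has interior. Using a local section of the orbit map, we can write $L_y=U(y)^{-1}\mathcal L_mR(y)$ with $U$ and $R$ smooth.

Let $u_a'$ be the rows of $U$ and set $\omega=R\,dy$. For $g$ in the span of $\mathcal G$,
$$u_a'dg=\textstyle\sum_bA_{ab}\,\omega_b,\qquad A(y)\in\mathcal L_m.$$
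At any given point, $A$ takes every value in $\mathcal L_m$ as $g$ varies.

*Step 2. Coordinates.* Let $n_j=m_1+\dots+m_j$, and let $\mathcal I_j$ be the algebraic ideal generated by $\omega_1,\dots,\omega_{n_j}$. For $a\le n_j$, differentiation gives
$$du_a'\wedge dg\equiv\textstyle\sum_{b\le n_j}A_{ab}\,d\omega_b\pmod{\mathcal I_j}.$$
At a given point choose $g$ with $A=\operatorname{diag}(I_{n_j},0)$. The left side is then in $\mathcal I_j$ at that point, so $d\omega_a\equiv0$.

By Frobenius' theorem, applied for successive $j$, there are coordinates $z$ on a box in which each $\mathcal I_j$ is generated by $dz_1,\dots,dz_{n_j}$. In these coordinates $R$ is block lower triangular, so $\mathcal L_mR=\operatorname{diag}\{(R_{jj}')^{-1}\}\mathcal L_m$. Absorbing this factor into $U$, we may assume $R=I$.

We remain free to multiply all rows of a block of $U$ by a common nonvanishing function, and to add to a row any combination of rows from earlier blocks. These operations preserve $U^{-1}\mathcal L_m$.

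*Step 3. The compatibility condition.* Suppose that the blocks before block $j$ have been arranged into complete stages. Treat their coordinates as parameters. In Steps 3–4, the operator $d$ and all indices refer to the remaining coordinates.

The span of the earlier rows depends only on the parameters. Project all remaining rows onto its orthogonal complement, and scale block $j$ so that one of its rows has unit length. Define the vector-valued form
$$w=\textstyle\sum_{a\text{ in block }j}u_a\,dz_a,$$
and write $dw=\sum_i\Theta^iu_i$ with scalar two-forms $\Theta^i$.

The restrictions on block row $j$ of $A$ say that $w'\wedge dg=0$. Differentiating gives $dw'\wedge dg=0$, that is, $\sum_{i,b}A_{ib}\,\Theta^i\wedge dz_b=0$. This holds for all $A\in\mathcal L_m$. Therefore

$$\begin{aligned}\Theta^i\wedge dz_b&=0&&\text{if the block of }b\text{ precedes that of }i,\\ \Theta^i\wedge dz_b+\Theta^b\wedge dz_i&=0&&\text{if }b\text{ and }i\text{ are in the same block.}\end{aligned}\tag{C.1}$$

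Taking $b=i$ shows that $\Theta^i=\sum_{b\ne i}\tau_{ib}\,dz_b\wedge dz_i$. The second line of (C.1) then shows that $\tau_{ib}$ is the same for all $i\ne b$ in a given block. In particular there is a smooth one-form $\tau=\sum_b\tau_bdz_b$ with $\Theta^i=\tau\wedge dz_i$ for all $i$ in block $j$.

For $i$ in a later block, $\Theta^i$ is divisible by $dz_i$ and by every $dz_b$ from a preceding block. A two-form divisible by three independent one-forms vanishes. So $\Theta^i=0$, except possibly when block $j$ consists of one coordinate $r$ and $i$ is in block $j+1$. In that case $\Theta^i=\gamma\,dz_i\wedge dr$, with $\gamma$ independent of $i$. We conclude that

$$dw=\tau\wedge w+\gamma\textstyle\sum_{i\text{ in block }j+1}u_i\,dz_i\wedge dr,\tag{C.2}$$

where $\gamma=0$ if $m_j\ge2$ or $j=J$. Shrink the box so that $\gamma$ vanishes either identically or nowhere.

*Step 4. Integration.* There are three cases.

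(a) Suppose $m_j\ge3$. Differentiating $dw=\tau\wedge w$ gives $d\tau\wedge dz_a=0$ for every $a$ in block $j$. Hence $d\tau=0$, and $\tau=d\beta$ for some function $\beta$. The form $e^{-\beta}w$ is closed, so it equals some $d\psi$. The Poincaré lemma gives $\beta$ and $\psi$ smooth in the parameters as well. Since $w$ involves only block $j$, the function $\psi$ does not depend on later coordinates. Multiplying block $j$ by $e^{-\beta}$ gives a gradient stage.

(b) Suppose $m_j\le2$ and $\gamma=0$. For $a$ in block $j$ and $b$ in a later block, (C.2) gives $\partial_bu_a=\tau_bu_a$. One of these rows has unit length, so $\tau_b=0$ and block $j$ does not depend on later coordinates. If $m_j=1$, integrating its row in its own coordinate gives $\psi$, and we have a gradient stage. If $m_j=2$, the $ds\wedge dt$ component of (C.2) shows that we have a planar stage.

(c) Suppose $m_j=1$ and $\gamma\ne0$. Write $w=u\,dr$. By (C.2), $\partial_bu=\tau_bu+\gamma u_b$ for $b$ in block $j+1$, and $\partial_bu=\tau_bu$ for $b$ beyond it. As $|u|=1$, the latter derivatives vanish. Replacing the rows $u_b$ of block $j+1$ by $\partial_bu$ is a permitted operation. Blocks $j$ and $j+1$ then form a Hicksian stage.

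Repeating Steps 3–4 gives a staged frame with $UL=\mathcal L_m$, where $L$ is the span of the Jacobians in the coordinates $z$.

*Step 5. Signs.* By Theorem 1, the matrices $U\partial g$ at a point lie in a convex component of the nonsingular elements of $\mathcal L_m$. The components are determined by the signatures of the diagonal blocks, and they are convex only when all these blocks are definite. By continuity the signs are constant on the box.

We make them positive by changing the sign of $\psi$ or of $(p,q)$ where needed. In a Hicksian stage, changing the sign of $u$ reverses both blocks, and changing the sign of $r$ reverses only the first. Thus (3.1) holds. ∎

### C.2. Proof of Theorem 2(ii)

Work on a box that is relatively compact in the original one. For a smooth bounded solution $v$ of (3.3), let $\|v\|$ be its supremum norm. Let $\mu(v)$ be the infimum over the box of the smallest eigenvalues of the symmetric parts of the diagonal blocks of $\partial v$.

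*Step 1. A criterion for injectivity.* We claim that there is $C<\infty$, valid also on every smaller box, such that

$$\mu(v)>C\|v\|\tag{C.3}$$

implies that $g=U^{-1}v$ is admissible and injective. Admissibility follows from (3.2).

Suppose that $g(z)=g(\tilde z)=e$ with $z\ne\tilde z$, and let $k$ be the first stage at which the two points differ. Note that $|e|$ is bounded by a constant times $\|v\|$. In a gradient or planar stage, with $\Delta=z^k-\tilde z^k$,
$$\mu(v)|\Delta|^2\le\Delta'\{v^k(z)-v^k(\tilde z)\}=\Delta'\{U^k(z)-U^k(\tilde z)\}e\le C\|v\||\Delta|^2.$$
In a Hicksian stage, assume $r\ge\tilde r$ and put $\rho=r-\tilde r+|\theta-\tilde\theta|^2/2>0$. Then
$$\begin{aligned}\mu(v)\rho&\le H(z)-H(\tilde z)-\nabla_\theta H(\tilde z)'(\theta-\tilde\theta)\\&=\{u(z)-u(\tilde z)-\partial_\theta u(\tilde z)(\theta-\tilde\theta)\}'e\le C\|v\|\rho.\end{aligned}$$
Each of these contradicts (C.3), which proves the claim.

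*Step 2. Small solutions with a prescribed Jacobian.* Fix $A\in\mathcal K_m$ and any point of the box, taken as the origin. For $\delta\in(0,1)$ we construct a solution of (3.3) with

$$v(0)=0,\qquad\partial v(0)=A,\qquad\|v\|=O(\delta),\qquad\mu(v)\ge-O(\delta).\tag{C.4}$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes beyond $\delta$, and satisfies $x|\chi'(x)|+x^2|\chi''(x)|\le\delta$. A slowly varying function of $\log x$ has these properties.

Let $\chi_j$ be $\chi$ evaluated at the norm of the first $j$ blocks of $z$. Let $\ell_j$ be block $j$ of $Az$. Let $Q_j$ be a quadratic form in the first $j$ blocks whose gradient $\nabla_j$ in block $j$ is $\ell_j$. Define $v$ stage by stage as follows.

- In a gradient stage with block $j$, take $\varphi=\chi_jQ_j$.
- In a Hicksian stage with blocks $j$ and $j+1$, take $H=\chi_j\ell_j+\chi_{j+1}Q_{j+1}$.
- In a planar stage with block $j$, take $v^k=\nabla_j(\chi_jQ_j)+(\zeta,0)'$. Here $\zeta$ solves the linear ordinary differential equation $\partial_t\zeta=\sum_ac_av_a$, with $\zeta=0$ at $t=0$.

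Then (3.3) and the two conditions at the origin hold. Apart from the terms $\zeta$, we have $v=O(\delta)$, and diagonal block $j$ of $\partial v$ is $\chi_jA_{jj}+O(\delta)$.

Gronwall's inequality gives $\zeta,\partial_t\zeta=O(\delta)$. The function $\partial_s\zeta$ solves a linear equation in $t$ with zero initial value. Its forcing term is $O(1)$ for $|t|\le\delta$ and $O(\delta)$ elsewhere, so $\partial_s\zeta=O(\delta)$ too. This proves (C.4).

*Step 3. The model.* Apply Step 2 at the given point, with $A=I$ and a fixed $\delta$. On a small enough box around that point, the resulting solution $v^0$ satisfies (C.3). On this box define
$$\mathcal G=\{U^{-1}v+e:\ v\text{ satisfies (3.3) and (C.3)},\ e\in\mathbb R^M\}.$$
Since $\mu$ is superadditive and positively homogeneous, $\mathcal G$ is a convex cone. By Step 1 it satisfies Assumption 1 and has a concave likelihood.

Fix $z$ in this box and $A\in\mathcal K_m$, and take $v$ as in (C.4), centered at $z$. For a constant $c$ independent of $\delta$, the solution $v+c\delta v^0$ satisfies (C.3). Its map has $U\partial g(z)=A+O(\delta)$. The matrices $U\partial g(z)$ thus form a dense convex subset of the relatively open set $\mathcal K_m$, so they fill it.

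Finally, let $E=T^{-1}\mathbb B$. Block cones are full, so some $g\in\mathcal G$ has $\partial g(z)=BT$, with $B$ and $B^{-1}$ bounded independently of $T$. Put $g_t=\{g-g(z)\}/t\in\mathcal G$. The maps $x\mapsto g_t(z+tT^{-1}x)$ converge in $C^1(\mathbb B)$ to $x\mapsto Bx$. Hence $\mathrm{KL}(\upsilon_{z+tE},f_{g_t})$ has a limit that is bounded independently of $E$. This is Assumption 2. ∎

### C.3. Proof of Corollary 1

Let $g$ be an admissible bijection, hence a diffeomorphism. Fix $z^{\le k}$. The image under $g$ of the corresponding slice of the box is both closed and relatively open in the affine space $\{e:U^le=v^l,\ l\le k\}$. It therefore equals that space.

By (3.2), the diagonal blocks of stage $k$ are affine functions of $e$ on this space. They are positive definite everywhere on it, so they are constant. Hence $\partial_bu_a\in F^k$ whenever $a$ and $b$ belong to the same block of stage $k$.

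This proves the claim for gradient and planar stages. For a Hicksian stage it shows that $F^k$ does not depend on $\theta$ and that $\partial_ru\in F^k$. Differentiating in $\theta$ gives $\partial_r\partial_\theta u\in F^k$, so $F^k$ does not depend on $r$ either. ∎

## Appendix D. Proof of Theorem 3

*Step 1. Assumption 1 and concavity.* A standard model is the convex cone of smooth admissible maps for its frame. Its Jacobians are therefore nonsingular and its likelihood is concave.

Injectivity is checked one stage at a time. In (4.1) it follows from strict convexity. In (4.2), $g^k$ gives the intercept and slope of the tangent plane to $H_k(r,\cdot)$ at $\theta$. Suppose that $(r,\theta)$ and $(\tilde r,\tilde\theta)$ give the same plane $\ell$, with $r>\tilde r$. Then $\ell(\theta)=H_k(r,\theta)>H_k(\tilde r,\theta)\ge\ell(\theta)$, which is impossible. So $r=\tilde r$, and strict convexity gives $\theta=\tilde\theta$.

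We will use three properties of a standard frame. Its determinant is one. The equations (3.3) for $v=Ug$ have constant coefficients. The diagonal blocks of $U\partial g$ equal those of $\partial v$.

*Step 2. A regular target.* The Donsker–Varadhan formula states that $\mathrm{KL}(f,\phi)$ is the supremum of $\int bf-\log\int e^b\phi$ over bounded continuous $b$. Hence $\mathrm{KL}(f,f_1)$ can be made arbitrarily small with $f_1\propto e^b\phi$. Fix such a density $f_1$.

*Step 3. Degenerating optimal transport.* For $\lambda>1$ define $\Psi_\lambda(y)$ group by group. Its $k$th group is $e^{-k\lambda^2}y^k$ in a gradient stage and $e^{\lambda r-k\lambda^2}(1,\theta')'$ in a Hicksian stage. This is a diffeomorphism onto an open convex set, and
$$(\partial\Psi_\lambda)'=\operatorname{diag}(\sigma_1I_{m_1},\dots,\sigma_JI_{m_J})\,U.$$
The weights $\sigma_j(y)$ are positive. For $i<j$, the ratio $\sigma_j/\sigma_i$ tends to zero locally in $C^1$ as $\lambda\to\infty$.

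Between any two absolutely continuous laws there is a transport map that is the gradient of a convex function (McCann, 1995). The density of the absolutely continuous part of its derivative satisfies the change of variables formula almost everywhere (McCann, 1997; Villani, 2003, Theorem 4.8). Take this map from the image of $f_1$ under $\Psi_\lambda$ to $\phi$, and let $g_\lambda$ be its composition with $\Psi_\lambda$.

The map $g_\lambda$ has locally bounded variation, and $\int|g_\lambda|^2f_1=M$. Put $v_\lambda=Ug_\lambda$ and $A^\lambda=U\partial g_\lambda$. The matrix-valued measure $(\partial\Psi_\lambda)'\partial g_\lambda$ has blocks $\sigma_iA^\lambda_{ij}$, and it is symmetric and positive semidefinite. Fischer's determinant inequality, applied to its absolutely continuous part, gives
$$\textstyle\sum_j\log\det(A^\lambda_{jj})_{\mathrm{ac}}\ge\log f_1-\log\phi(g_\lambda)\quad\text{a.e.}$$

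Let $\eta$ be a smooth even density supported in the ball of radius $\varepsilon$. The singular parts of the $A^\lambda_{jj}$ are positive semidefinite. Jensen's inequality therefore gives, everywhere,

$$\textstyle\sum_j\log\det\{\partial(\eta*v_\lambda)\}_{jj}\ge\eta*\log f_1+\tfrac12\,\eta*|g_\lambda|^2+\tfrac M2\log(2\pi).\tag{D.1}$$

*Step 4. Passage to the limit.* Along a sequence $\lambda\to\infty$, the maps $g_\lambda$ converge weakly in $L^2(f_1)$ to some $g$. Put $v=Ug$.

For $i<j$ we have $A^\lambda_{ij}=(\sigma_j/\sigma_i)(A^\lambda_{ji})'$. This tends to zero as a distribution, because $g_\lambda$ is locally bounded in $L^2$ and the ratio tends to zero locally in $C^1$. So $U\partial g$ is an $\mathcal L_m$-valued distribution with positive semidefinite diagonal blocks. Since the equations for $v$ have constant coefficients, the smooth function $\eta*v$ solves (3.3).

The matrices on the left of (D.1) converge pointwise, and $\eta*|g_\lambda|^2$ is weakly lower semicontinuous at each point. Hence (D.1) holds with $v$ and $g$ in place of $v_\lambda$ and $g_\lambda$. In particular, the diagonal blocks of $\partial(\eta*v)$ are positive definite. Thus
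$$g^\varepsilon=(1+\varepsilon)^{-1}U^{-1}(\eta*v)$$
belongs to the model.

*Step 5. The approximation error.* The matrix $U(y)^{-1}U(y-s)$ has operator norm at most $1+|s|$. By Jensen's inequality, $|g^\varepsilon|^2\le\eta*|g|^2$. Combining this with (D.1) and (2.1) gives
$$\log f_{g^\varepsilon}\ge\eta*\log f_1-M\log(1+\varepsilon).$$
Since $\eta$ is even, $\log\phi-\eta*\log\phi\le\varepsilon^2/2$. Therefore
$$\mathrm{KL}(f,f_{g^\varepsilon})\le\mathrm{KL}(f,f_1)+\int(b-\eta*b)f+\tfrac12\varepsilon^2+M\log(1+\varepsilon).$$
The last three terms vanish as $\varepsilon\to0$, the first of them by dominated convergence. Step 2 completes the proof. ∎
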